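# On the Finite Switching of Semialgebraic Subgradient Curves and Maximum Eigenvalue Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a subgradient curve of a locally Lipschitz semialgebraic function enters and leaves a semialgebraic set at most $N$ times. The bound $N$, which is not explicit, depends only on the dimension and on the number and degrees of the polynomials describing the function and the set. It follows that the multiplicity of the largest eigenvalue of an affine family of symmetric matrices changes boundedly often along a whole steepest descent curve. The same holds at the proximal points along gradient curves of the Moreau–Yosida regularization, uniformly in the regularization parameter. Along the latter curves the proximal mapping satisfies the strong semismoothness estimate in the mean. Neither nondegeneracy nor strict complementarity is assumed.

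**Key words:** Subgradient curves, non-Zenoness, semialgebraic functions, maximum eigenvalue functions, Moreau–Yosida regularization.

## 1. Introduction

Let $A_0,\dots,A_m$ be real symmetric $n\times n$ matrices. We start from the problem

$$\min_{x\in\mathbb R^m}\ \bar f(x):=\lambda_{\max}\Big(A_0+\sum_{i=1}^m x_iA_i\Big)\tag{1}$$

and its Moreau–Yosida regularization

$$\hat f_\epsilon(y)=\min_x\Big\{\bar f(x)+\frac\epsilon2\|x-y\|^2\Big\},\qquad \epsilon>0,\tag{2}$$

whose minimizer is denoted by $P_\epsilon(y)$. The steepest descent curves of these functions solve

$$\dot x\in-\partial\bar f(x),\qquad \dot y=-\nabla\hat f_\epsilon(y)=\epsilon\,(P_\epsilon(y)-y).\tag{3}$$

The local form of the two systems depends on the multiplicity of the largest eigenvalue, at $x$ and at $P_\epsilon(y)$ respectively. We ask how often this multiplicity can change.

Goh and Meng [10] studied $P_\epsilon$ through the projection onto a set $G^{-1}(K)$ with $K$ nonpolyhedral, and proved strong semismoothness under a nondegeneracy condition. Their analysis is local and rests on a partition of the eigenvalues into index sets. Without nondegeneracy, projections onto spectrahedra are still semismooth [2], but no positive order of semismoothness is valid for all of them [6]. These results do not say how the index sets evolve during a descent.

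Finiteness of the number of switchings on bounded time intervals is known for classes of piecewise analytic and piecewise affine systems [5, 16, 17], and for strongly regular differential variational systems with polyhedral constraints [14]. Near its limit, a subgradient curve stays on an identifiable manifold when one exists [13]. For (1), such a manifold usually comes from nondegeneracy and strict complementarity. The Łojasiewicz inequality bounds the length of a subgradient curve [1], but not the number of its oscillations.

The smooth version of our question is the non-oscillation problem for gradient trajectories. It strengthens Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusiński [12]. The results closest to ours are in the recent preprints [18, 19], which establish non-oscillation of gradient trajectories for real analytic and for definable potentials.

This paper treats the differential inclusion $\dot x\in-\partial f(x)$ for a locally Lipschitz semialgebraic function $f$. Its solutions can slide along the singular set of $f$, reach singular points in finite time and, for nonconvex $f$, branch. We show that they switch boundedly often with respect to any semialgebraic set (Theorem 3.1). The bound does not depend on the time interval, the initial point, the Lipschitz constant or the coefficients of the data. Since the data are semialgebraic, the theorem does not contain the results of [18, 19], and its proof does not invoke them.

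Several ideas come from the smooth theory. Curves of least slope go back to [11], and bounded control functions to [12]. The truncated primitive in Step 4 of Proposition 3.1, including the control of its dependence on the base point and the treatment of the dividing graphs, is adapted from [18, Section 7]. Arguments on blocks of time also appear in [19]. Our estimates hold for all Clarke subgradients at once. An auxiliary coordinate (Section 3.3) lets a single estimate on spheres handle curves that meet a stratum or repeatedly return close to it.

Section 2 collects preliminaries, and Section 3 proves the main theorem. Section 4 gives consequences, including conic constraints. Section 5 returns to the maximum eigenvalue function.

## 2. Preliminaries

We write $J\Phi$ for the derivative of a mapping, $J\Phi^*$ for its adjoint, and $\partial$ for Clarke's subdifferential or generalized Jacobian [7]. A semialgebraic set has *complexity at most $D$* if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. The complexity of a function is that of its graph.

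DEFINITION 2.1. A *subgradient curve* of a locally Lipschitz function $f:\mathbb R^m\to\mathbb R$ is a locally absolutely continuous mapping $x$, defined on an interval, such that

$$\dot x(t)\in-\partial f(x(t))\quad\text{for almost all }t.\tag{4}$$

The *number of switchings* of a curve $x$ with respect to a set $S$ is the supremum of the integers $N$ for which there are times $t_0<\dots<t_N$ with $x(t_j)$ alternately inside and outside $S$.

Subgradient curves are locally Lipschitz. We use the following chain rule; see [8, Theorem 5.8], which builds on [3].

PROPOSITION 2.1. *Let $f$ be locally Lipschitz and semialgebraic, and let $\gamma$ be an absolutely continuous curve. For almost all $t$, we have $(f\circ\gamma)'(t)=\langle\xi,\dot\gamma(t)\rangle$ for every $\xi\in\partial f(\gamma(t))$.*

To obtain uniform bounds, we keep the real coefficients of the data in a parameter vector $p$. A set or function depending on $p$ is called *definable* if it is described, jointly in $p$ and its own variables, by polynomials with rational coefficients. Thus **there are only countably many definable objects**. Dimension, closure and derivatives always refer to a fixed $p$.

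We use the following standard facts [9]. First order constructions preserve definability. Definable families have definable selections and finite cylindrical decompositions into smooth cells. A definable function of $(q,z)$ which is continuous in $z$ is jointly continuous for $q$ outside a nowhere dense definable set.

The next estimate is of a well-known type. We include a proof.

LEMMA 2.1. *For every definable $\phi:\mathbb R^k\to\mathbb R$ there is a closed nowhere dense definable set $Y$, outside which $\phi$ is $C^1$ and*

$$\|\nabla\phi(v)\|\le C\,|\phi(v)|/\operatorname{dist}(v,Y).$$

*The constant $C$ depends only on $k$ and the complexity of $\phi$.*

*Proof.* Let $k=1$. On each of boundedly many intervals, $\phi$ is either constant or a nonconstant branch of an irreducible equation $P(v,\phi)=0$ of bounded degree $\delta$. Let $Y$ consist of the endpoints, together with the real parts of the zeros of the discriminant and of the first and last coefficients of $P$ in $\phi$.

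On the complex disc of radius $\operatorname{dist}(v,Y)$ about $v$, a nonconstant branch is holomorphic, has no zeros and takes each value at most $\delta$ times. So the image of $\log\phi$ contains no disc of radius greater than $\pi\delta$. Bloch's theorem gives the estimate.

For general $k$, apply this on every line parallel to a coordinate axis. The exceptional sets have bounded cardinality, so they can be selected definably. Let $Y$ be the closure of their union with the set where $\phi$ is not $C^1$. □

## 3. Finite Switching of Subgradient Curves

THEOREM 3.1. *For all $m$ and $D$ there is an integer $N(m,D)$ with the following property. Let $f:\mathbb R^m\to\mathbb R$ be locally Lipschitz, let $S\subseteq\mathbb R^m$, and suppose both are semialgebraic of complexity at most $D$. Then every subgradient curve of $f$, on any interval, has at most $N(m,D)$ switchings with respect to $S$.*

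The proof works with a sequence of parameters $p^\nu$ and a sequence of curves on compact intervals $I^\nu$. Definable objects are evaluated at $p^\nu$, and the index $\nu$ is usually omitted. *Eventually* means for all large $\nu$ and all $t\in I^\nu$, or almost all $t$ when derivatives occur. Limits and the symbols $O$, $o$ refer to $\nu\to\infty$ and are uniform in $t$. A limit is always a constant.

### 3.1. AN ESTIMATE ON SPHERES

Let $\mathbb S$ be a unit sphere of positive dimension, and let $Q\subseteq\mathbb R^k\times(0,\infty)$ be open and definable. Let $X:Q\times\mathbb S\to\mathbb R^m$ be definable and $C^1$, let $f$ be definable and locally Lipschitz, and put $F=f\circ X$. A *jet over* $q\in Q$ is a triple $(u,\alpha,\zeta)$ with

$$\alpha=J_qX^*\xi,\qquad \zeta=J_uX^*\xi\in T_u\mathbb S,\qquad \xi\in\partial f(X(q,u)).$$

Consider Lipschitz curves $q=(v,\rho):I\to Q$ and $u:I\to\mathbb S$, with measurable jets $(u,\alpha,\zeta)$ over $q$. Put

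$$s=\|\zeta\|/\rho^2 .$$

Call a definable function $\phi$ on $Q$ *bounded* if $\phi(q)=O(1)$, and write $\dot\phi=\frac d{dt}\phi(q(t))$. A *gauge* is a finite sum $\sum_l|\dot\phi_l|$ with each $\phi_l$ bounded and definable.

ASSUMPTION 3.1.

(i) For every nowhere dense definable $Y\subset\mathbb R^{k+1}$, eventually $\operatorname{dist}(q,Y)\ge\rho/2$.

(ii) There are a gauge $V_0$ and a bounded definable matrix $\Gamma(q)$ such that eventually

$$\|\dot u+\zeta/\rho^2\|\le V_0+s/2,\qquad \|\dot q+\Gamma\alpha\|\le\rho\,(V_0+s).\tag{5}$$

PROPOSITION 3.1. *Under Assumption 3.1, $\int_I\|\dot u\|\,dt=O(1)$.*

We begin with some reductions. It suffices to find a bounded subsequence in every subsequence. By (i), the connected set $q(I)$ eventually misses the boundary of any definable set. By countability we may therefore assume that each definable set either eventually contains $q$ or eventually misses it.

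Every definable function of $q$ then has eventually constant sign, is $C^1$ near $q(I)$, and has a limit in $[-\infty,\infty]$. Lemma 2.1 gives

$$\nabla\phi=O(|\phi|/\rho),\qquad\text{and}\qquad \nabla\phi=o(1/\rho)\ \text{ if $\phi$ is bounded.}\tag{6}$$

For the second estimate, apply the first to $\phi-a$, with $a$ rational and close to the limit of $\phi$. The constant does not depend on $a$.

By Proposition 2.1, a definable selection of jets satisfies

$$\nabla[F(q,u(q))]=\alpha+Ju^*\zeta\tag{7}$$

near $q(I)$. Along the given curves, Proposition 2.1 and (5) give

$$\dot F=\langle\alpha,\dot q\rangle+\langle\zeta,\dot u\rangle\le\langle\alpha,\dot q\rangle+\|\zeta\|(V_0-s/2).\tag{8}$$

The next lemma turns estimates for selections into estimates for all jets.

LEMMA 3.1. *Let $\mathcal A_q\subseteq\mathbb R^{k+1}\times[0,\infty)$ be a definable family of pairs $(\omega,\mu)$.*

(a) *If every definable selection satisfies $\omega=O(\mu/\rho)$, then all pairs do so, with one constant.*

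(b) *Suppose every definable selection is a finite sum $\omega=\mu\sum_l a_l\nabla\phi_l$, with $a_l=O(1)$ and $\phi_l$ bounded and definable. Then there is a gauge $V$ such that eventually $|\langle\omega,\dot q\rangle|\le\mu V$ for all pairs.*

*Proof.* (a) Eventually there is no pair with $\mu=0\ne\omega$, since otherwise we could select one. Consider the vectors $\omega/\mu$ with $\mu>0$. Assumption 3.1(i), applied to the hyperplanes on which $\rho$ is a rational constant, gives $\rho+1/\rho\to\infty$. If these vectors formed an unbounded set, we could select one with $\rho\|\omega\|/\mu\ge\rho+1/\rho$, a contradiction. So the set is bounded, and it suffices to select a vector with at least half the supremal norm.

(b) By (6) and (a), the vectors $\omega/\mu$ form a bounded set. Select from it a basis of its span whose parallelepiped has at least half the supremal volume. By Cramer's rule, every vector of the set has coordinates of modulus at most $2$ in this basis. The assertion follows. □

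*Proof of Proposition 3.1.*

**Step 1: a bounded primitive.** The range of $F(q,\cdot)$ is a compact interval. For each $z$ in it, select definably a jet with $F=z$ and least $\|\zeta\|$. Let $\tau(q,z)\in\mathbb S$ be its first component.

Choose definable points $z_0(q)<\dots<z_L(q)$, the first and last being the ends of the range. We can arrange that, between consecutive points, $\tau$ is $C^1$ in $z$, and its coordinates and $\psi:=\|\partial_z\tau\|_1$ are monotone in $z$. By Proposition 2.1, the selected jet satisfies $\langle\zeta,\partial_z\tau\rangle=1$ except at finitely many $z$, which we add to the list. Put

$$\Psi(q,z)=\int_{z_0}^z\psi(q,z')\,dz'.$$

This is a sum of boundedly many increments of coordinates of $\tau$, taken in absolute value. Hence it is definable and bounded by a constant $C$. It is strictly increasing in $z$. After enlarging the list, $\Psi$ is $C^1$ in $(q,z)$ between the graphs of the $z_i$.

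Monotonicity of $\psi$ gives $\psi(q,z)\min_i|z-z_i|\le C$. By the minimality of the selected jet, every jet therefore satisfies

$$\psi(q,F)\|\zeta\|\ge1\ \text{ if }F\notin\{z_i\},\qquad \min_i|F-z_i|\le C\|\zeta\|.\tag{9}$$

For jets with $F\notin\{z_i\}$, let $\omega=\nabla_q\Psi+\psi\alpha$ and $\mu=\psi\|\zeta\|\ge1$. By (7), a selection has $\omega=\nabla[\Psi(q,F)]-\psi Ju^*\zeta$. So Lemma 3.1(b) and (8) yield a gauge $V=\sum_l|\d\phi_l|$, where $\d\phi_l$ stands for $\dot\phi_l$, such that

$$\tfrac d{dt}\Psi(q,F)\le\psi\|\zeta\|(V-s/2)\qquad\text{whenever }F\notin\{z_i\}.\tag{10}$$

Put $\bar z_i=(z_i+z_{i+1})/2$ and $\Delta_i=z_{i+1}-z_i$. Enlarge $V$ so that $V\ge V_0$ and the functions $\Psi(q,\bar z_i)$ are among the $\phi_l$. The gauge $V$ is now fixed.

**Step 2: the velocity of $q$.** For a selection of jets, (7) gives $\alpha-\nabla z_i=\nabla[F-z_i]-Ju^*\zeta$. By (6) and Lemma 3.1(a), all jets satisfy

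$$\|\alpha-\nabla z_i\|=O\big((|F-z_i|+\|\zeta\|)/\rho\big).$$

Let $\Theta_i=-\Gamma\nabla z_i$. From (5) and (6), every bounded definable $\phi$ satisfies, for each $i$,

$$\dot\phi=\langle\nabla\phi,\Theta_i\rangle+o\big(V+s+|F-z_i|/\rho^2\big).\tag{11}$$

Define $B_i(q)=\sum_l|\langle\nabla\phi_l,\Theta_i\rangle|$. By (6),

$$B_{i+1}-B_i=o(\Delta_i/\rho^2).\tag{12}$$

**Step 3: integrals of gauges.** Call $\bar z_i$ a *barrier* if $\rho^2B_i/\Delta_i\to0$. Suppose that it is one, and that $F$ lies in the middle third of $[z_i,z_{i+1}]$. Then (9) gives $\Delta_i/\rho^2\le3Cs$, and (11) gives $V=o(s)$. By (9) and (10), eventually

$$\tfrac d{dt}\big[\Psi(q,F)-\Psi(q,\bar z_i)\big]\le-s/4<0$$

at such times. Hence $F=\bar z_i$ at no more than one time in $I$.

These times divide $I$ into at most $L+1$ intervals. We replace $I$ by one on which $u$ has the greatest length. After passing to a subsequence, the value $z_i$ nearest to $F$ can always be chosen from one fixed run of consecutive indices with no barrier between them.

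Within this run, $\Delta_i=O(\rho^2B_i)$, and so $B_{i+1}=(1+o(1))B_i$ by (12). Let $z_*$, $B$, $\Theta$ correspond to the first index of the run. Using (9), we get $|F-z_*|/\rho^2=O(s+B)$. Thus (11) becomes

$$\dot\phi=\langle\nabla\phi,\Theta\rangle+o(V+s+B).$$

Summing absolute values over the $\phi_l$ shows that

$$V=B+o(B+s).\tag{13}$$

The definable function $\langle\nabla\phi,\Theta\rangle$ eventually has constant sign, and $\int_I\dot\phi=O(1)$. Consequently $\int_I|\langle\nabla\phi,\Theta\rangle|$ and $\int_I|\dot\phi|$ are both at most $O(1)+o\big(\int_I(B+s)\big)$. Apply this first to the $\phi_l$, absorbing $\int_IB$, and then to an arbitrary $\phi$. For every gauge $V'$ we obtain

$$\int_I(B+V')\le O(1)+o\Big(\int_Is\Big).\tag{14}$$

These integrals are finite for each large $\nu$, because $I$ is compact.

**Step 4: truncation.** With the convention $1/0=\infty$, define

$$\Omega(q,z)=\int_{z_0}^z\min\Big\{\psi(q,z'),\frac1{\rho^2B(q)}\Big\}\,dz'.$$

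This function is bounded. It is definable, because on each of finitely many intervals its increment is that of $\Psi$ or of a linear function. Enlarge $\{z_i\}$ to a list $\{z_j'\}$ between whose graphs $\Omega$ is $C^1$. Put $\chi=\partial_z\Omega/\psi\in(0,1]$.

Along any definable selection $z(q)$ between these graphs,

$$\nabla_q\Omega-\chi\nabla_q\Psi=\nabla[\Omega(q,z(q))]-\chi\nabla[\Psi(q,z(q))].$$

Lemma 3.1(b) therefore provides a gauge $V'$ with

$$\tfrac d{dt}\Omega(q,F)\le V'+\chi\,\tfrac d{dt}\Psi(q,F)$$

on the relatively open set $\mathcal O=\{t\in I:F\notin\{z_j'\}\}$.

By (13), eventually $V\le2B+s/4$. So (10) gives, on $\mathcal O$,

$$\tfrac d{dt}\Omega(q,F)\le V'+\min\{\psi\|\zeta\|,\ s/B\}\,(2B-s/4).$$

If $s\ge16B$, the minimum is at least $1$ by (9). Otherwise it is at most $16$. In both cases,

$$\tfrac d{dt}\Omega(q,F)\le V'+34B-s/8\qquad\text{on }\mathcal O.\tag{15}$$

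Now consider jets with $F=z_j'$. A selection of them has $\alpha-\nabla z_j'=-Ju^*\zeta$. After enlarging $V'$, Lemma 3.1(b) gives $|\langle\alpha-\nabla z_j',\dot q\rangle|\le\|\zeta\|(V'-V_0)$ for all of them. At almost every time with $F=z_j'$, the derivative of $F-z_j'$ vanishes. Then (8) gives $0\le\|\zeta\|(V'-s/2)$. Hence

$$s\le2V'\qquad\text{almost everywhere on }I\setminus\mathcal O.\tag{16}$$

Finally, include the functions $\Omega(q,z_j')$ in $V'$. Divide $I$ into finitely many intervals, on each of which $F$ meets none of the graphs except possibly one, say $z'$. There $\Omega(q,F)-\Omega(q,z')$ is continuous, is locally Lipschitz on $\mathcal O$, and vanishes off $\mathcal O$. Integrate (15) over the components of $\mathcal O$, use (16), and add over the intervals. The increments of $\Omega(q,F)$ telescope, leaving

$$\frac18\int_Is\le O(1)+\int_I(3V'+34B).$$

By (14), $\int_Is=O(1)$, and then $\int_IV_0=O(1)$. The first inequality in (5) completes the proof. □

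### 3.2. REDUCTION TO A SINGLE GRAPH

Suppose that Theorem 3.1 fails. There are only finitely many shapes of descriptions of complexity at most $D$. So there are definable $f$ and $S$, parameters $p^\nu$, and subgradient curves $x^\nu$ on compact intervals whose numbers of switchings tend to infinity. Call such a sequence *bad*. A *refinement* is a bad sequence obtained by passing to a subsequence and to compact subintervals.

Enumerate the definable subsets of $\mathbb R^m$. At the $j$th stage, pass to a refinement contained in the $j$th set if there is one. Then take a diagonal sequence whose $j$th curve has at least $j$ switchings. This sequence has the property that *any definable set containing one of its refinements eventually contains $x$*. We fix it from now on.

If each $I^\nu$ is divided into boundedly many intervals, some choice of pieces contains a refinement. This has two consequences.

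* **(S1)** If $x$ has boundedly many switchings with respect to a definable set, then it is eventually inside or eventually outside that set.
* **(S2)** If $\phi$ is definable and $\phi(x)$ has uniformly bounded values and total variation, then $\phi(x)$ converges.

For (S2), divide into boundedly many intervals of small oscillation. Then some refinement, and hence eventually $x$, has $\phi(x)$ in a short interval with rational endpoints.

Call a nonempty closed definable set $M$ *resolved* if eventually $x\notin M$, and

$$\operatorname{dist}(x,Z)/\operatorname{dist}(x,M)\ \text{ converges for every closed definable }Z\supseteq M.\tag{17}$$

We shall prove by induction on $k<m$ that **every such set of dimension $k$ is resolved**. Applied to the boundary of $S$, this shows that eventually $x$ has no switchings. That contradiction proves the theorem.

A finite union $M$ of resolved sets $M_i$ is resolved, since one of the ratios $\operatorname{dist}(x,M)/\operatorname{dist}(x,M_i)$ must tend to $1$. Every $k$-plane has bounded slope over some coordinate $k$-plane. By cell decomposition we may thus assume that

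$$M=\overline{c(U)},\qquad \pi c(v)=v,\qquad \|Jc\|\le C(m).$$

Here $U\subseteq\mathbb R^k$ is open, $c$ is smooth, both are definable, and $\pi$ is a coordinate projection. For $k=0$, the set $M$ is a point. Put

$$r=\operatorname{dist}(x,M),\qquad v_0=\pi x.$$

If $Y\subseteq M$ is nonempty, closed and definable of dimension less than $k$, then $r/\operatorname{dist}(x,Y)$ converges by induction. If one such limit is positive, $M$ is resolved. So assume that all these limits vanish. We claim that eventually $v_0\in U$, and that for every nowhere dense definable $Y'\subset\mathbb R^k$,

$$\operatorname{dist}(v_0,Y')>0\ \text{ eventually},\qquad r=o(\operatorname{dist}(v_0,Y')).\tag{18}$$

Distances to the empty set are infinite.

To see this, let $Y$ be the closure of $(M\setminus c(U))\cup c(Y'\cap U)$, which has dimension less than $k$. A point $x^*\in M$ nearest to $x$ eventually lies outside $Y$, hence in $c(U)$. Lifting by $c$ a shortest segment from $\pi x^*$ to $\overline{Y'}\cup\partial U$ gives

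$$\operatorname{dist}(x,Y)\le r+C(m)\operatorname{dist}(\pi x^*,Y'\cup\partial U).$$

Since $\|v_0-\pi x^*\|\le r$, the claim follows.

By (18) and (S1), $v_0$ is eventually inside or eventually outside each definable set. In particular, **$x$ does not eventually lie in $M$**. Otherwise $x=c(v_0)$ would have no switchings with respect to $S$.

Identify definable functions on $\mathbb R^k$ that eventually agree at $v_0$. They form a countable ordered field $\mathcal H$, and each of its elements has a limit in $[-\infty,\infty]$. Two nonzero elements have the same *scale* if their ratio has a finite nonzero limit.

Elements of distinct scales are linearly independent over $\mathbb Q$. Hence elements with multiplicatively independent scales are algebraically independent. Now $\mathcal H$ is algebraic over the field generated by the coordinates of $p$ and $v_0$. So there are positive $R_1,\dots,R_d\in\mathcal H$ such that each scale is that of a monomial

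$$R^\lambda=R_1^{\lambda_1}\cdots R_d^{\lambda_d},\qquad \lambda\in\mathbb Q^d.$$

After modifying the $R_i$ away from $v_0$ and deleting a nowhere dense set from $U$, they are positive and smooth on $U$.

We record a consequence of Lemma 2.1. Suppose $\varrho>0$ satisfies $\varrho=o(\operatorname{dist}(v_0,Y'))$ for all nowhere dense definable $Y'$. Then every definable function $a$ satisfies

$$\varrho\|\nabla a(v')\|=o(|a(v')|),\qquad a(v')=(1+o(1))\,a(v_0)\qquad\text{for }\|v'-v_0\|=O(\varrho).\tag{19}$$

Call a positive $a\in\mathcal H$ *high* if $r/a\to0$, and *low* otherwise. This depends only on the scale, and every low element is $o(a)$ for every high $a$. We distinguish two cases, and define *weights* in each.

* **Case I: low elements exist.** A weight is a low function $R=\theta R^\lambda$, with $\theta$ a positive integer.
* **Case II: all positive elements are high.** A weight is a sequence of positive constants $R=\theta^\nu$ that is $o(a)$ for every positive $a\in\mathcal H$. Here we put $\lambda=0$. Every sufficiently rapidly decreasing sequence is a weight, because $\mathcal H$ is countable and the $I^\nu$ are compact.

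The finite distances in (18) are high elements of $\mathcal H$. Thus (19) holds with $\varrho=r+R(v_0)$ for every weight $R$.

### 3.3. COORDINATES NEAR THE GRAPH

Fix a weight $R$. Let $v=v(t)$ minimize

$$\|x-c(v)\|^2+R(v)^2\qquad\text{over }U.$$

This objective is at least $\|v-v_0\|^2$, and eventually its value at $\pi x^*$ is at most $2\varrho^2$. On the ball $\|v-v_0\|\le2\varrho$, its Hessian is $2Jc^*Jc+o(1)$ by (19), and $Jc^*Jc\succeq \mathrm{Id}$. So the minimizer is unique and nondegenerate, and $v(t)$ is Lipschitz.

Let $E(v)$ be a smooth definable matrix whose columns form an orthonormal basis of the normal space at $c(v)$. Let $b(v)$ be the tangent vector with $Jc^*b=\nabla\log R$. Note that **$b$ is linear in $\lambda$ and independent of $\theta$**. The optimality condition reads

$$x=c(v)+E(v)e+R(v)^2b(v),\qquad e\in\mathbb R^{m-k}.$$

Introduce the auxiliary coordinate $y=R\sqrt{2+R^2\|b\|^2}$. Then $x=X(v,e,y)$, where

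$$X(v,e,y)=c+Ee+\sigma b,\qquad \sigma=\frac{y^2}{1+\sqrt{1+y^2\|b\|^2}}.\tag{20}$$

Write $(e,y)=\rho u$ with $\|u\|=1$, and put $q=(v,\rho)$. As a function of $(q,u)$, the mapping $X$ is smooth and definable with parameters $(p,\lambda)$. Taking $\xi=-\dot x$ puts us in the setting of Section 3.1.

By (19), $R\|b\|\to0$ and $E^*(x^*-c(v))=o(\varrho)$. Comparing $r$ with $\|x-c(v)\|$ and with $\|E^*(x-x^*)\|$, we find

$$r=\|e\|+o(\varrho),\qquad y=(\sqrt2+o(1))R.\tag{21}$$

In particular, $\rho$ and $\varrho$ are comparable.

LEMMA 3.2. *For every weight, (5) holds eventually with*

$$\Gamma=\operatorname{diag}\big((Jc^*Jc)^{-1},1\big),\qquad V_0=C\Big(\sum_{i,j}|\dot E_{ij}|+\sum_i\Big|\frac d{dt}(\rho b_i)\Big|\Big),$$

*where the integer $C$ depends only on $m$.*

*Proof.* By (19), $\eta:=\rho\|b\|+\rho\|JE\|+\rho^2\|Jb\|\to0$. Let $V_1$ be the sum in parentheses, and put $W=V_1+\eta\|\dot u\|$. We write $\simeq$ for equality up to $O(\rho W)$. For large $\nu$, the implied constants depend only on $m$.

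Set

$$\gamma=yb,\qquad \kappa=\sqrt{1+\|\gamma\|^2},\qquad h=\frac\gamma{1+\kappa},\qquad A=\mathrm{Id}+h\gamma^*.$$

Then $A$ is symmetric, $AE=E$, $Ah=\kappa h$ and $\sigma b=yh$. Let $\delta$ denote differentiation in a unit direction $(\delta v,\delta e,\delta y)$. Direct differentiation gives $A\,\delta h=\delta\gamma/(1+\kappa)$, and hence

$$A\,\delta(\sigma b)=\gamma\,\delta y+\sigma\,\delta b.\tag{22}$$

Since $\gamma=(y/\rho)(\rho b)$, we have $\dot\gamma=O(W)$. Differentiating $\log R=\log y-\frac12\log(1+\kappa)$ along the curve gives $\langle\gamma,\dot c\rangle\simeq\dot y$. Therefore

$$\dot x\simeq\dot c+E\dot e+\dot yh\simeq A(\dot c+E\dot e).$$

We have $\delta X=O(1)$. Expanding $\langle\dot c+E\dot e,A\,\delta X\rangle$ with (22) yields

$$\langle\dot x,\delta X\rangle\simeq\langle\dot c,\delta c\rangle+\langle\dot e,\delta e\rangle+\dot y\,\delta y+T_1+T_2+T_3+T_4,$$

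where

$$\begin{aligned}
T_1&=\langle\dot c,\delta E\,e\rangle, &T_2&=\langle E\dot e,\delta E\,e\rangle,\\
T_3&=\dot y\langle h,\delta c\rangle+\sigma\langle\dot c,\delta b\rangle,\qquad &T_4&=\dot y\langle h,\delta E\,e\rangle+\sigma\langle E\dot e,\delta b\rangle.
\end{aligned}$$

Differentiate the identities $E^*Jc=0$ and $Jc^*b=\nabla\log R$. Symmetry of second derivatives gives $\delta E^*\dot c=\dot E^*\delta c$ and $\langle\dot c,\delta b\rangle=\langle\delta c,\dot b\rangle$. Thus

$$T_1=\langle\delta c,\dot Ee\rangle\simeq0,\qquad T_3=\frac y{1+\kappa}\langle\delta c,\dot\gamma\rangle\simeq0.$$

The matrix $E^*\delta E$ is skew, and $\dot e=(\dot\rho/\rho)e+O(\rho\|\dot u\|)$. So $T_2\simeq0$. Finally, $E^*b=0$ gives

$$T_4=\langle h,\delta E\,(\dot ye-y\dot e)\rangle\simeq0,$$

because $\|\dot ye-y\dot e\|\le2\rho^2\|\dot u\|$.

In polar coordinates, we have shown that

$$\alpha\simeq-\Gamma^{-1}\dot q,\qquad \zeta/\rho\simeq-\rho\dot u.$$

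As $\eta\to0$, the second relation gives $\|\dot u\|\le2s+O(V_1)$. Hence $W=O(V_1)+o(s)$, and (5) follows. □

The sets to be avoided in Assumption 3.1(i) may depend on $\lambda$, that is, on the weight itself. The following lemma removes this circularity.

LEMMA 3.3. *Let $Y_1,\dots,Y_j\subset\mathbb R^{k+1}$ be nowhere dense and definable with parameters $(p,\lambda)$. In Case I, for every low $a_0$ there is a weight $R\ge a_0$, with exponent $\lambda$, such that eventually*

$$\operatorname{dist}(q,Y_i(p,\lambda))\ge\rho/2,\qquad i=1,\dots,j.$$

*In Case II, these inequalities hold for every weight.*

*Proof.* Over the complement of a nowhere dense definable subset of $\mathbb R^k$, the sets $Y_i$ lie in the graphs of finitely many definable functions $a_l(p,\lambda,v)$. For rational $\lambda$, each $a_l$ is an element of $\mathcal H$.

These elements have only finitely many scales as $\lambda$ varies. Indeed, each is a root of a nonzero polynomial of bounded degree, whose coefficients are rational polynomials of bounded degree in $(p,v_0)$. The coefficients lie in one finite-dimensional $\mathbb Q$-subspace of $\mathcal H$, so they have finitely many scales. At a nonzero root, two terms of the polynomial have the same scale. This leaves finitely many scales for the root.

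In Case I, choose $\lambda$ so that $R^\lambda$ has the largest low scale among these scales and that of $a_0$. Then choose $\theta$ so large that $R\ge a_0$, and $R\ge10|a_l|$ for each low $|a_l|$ at this value of $\lambda$.

In either case, each $a_l$ now satisfies $|a_l|\le\rho/10$ or $\rho=o(|a_l|)$. By (19), the $a_l$ vary by a factor $1+o(1)$ on the ball of radius $\rho$ about $v$. That ball also misses the exceptional subset of $\mathbb R^k$. The inequalities follow. □

### 3.4. COMPLETION OF THE INDUCTION

We show that eventually $r>0$, that $r/a$ has a limit in $[0,\infty]$ for every positive $a\in\mathcal H$, and that for some weight and some constant unit vector $\omega$,

$$x=c(v)+rE(v)\omega+o(r).\tag{23}$$

**Case I.** Fix a low $a_0$. We claim that $\int_I\|\dot u\|=O(1)$ for some weight $R\ge a_0$.

Suppose not, and enumerate the nowhere dense definable families $Y_i(p,\lambda)$. For each $j$, take the weight given by Lemma 3.3 for $Y_1,\dots,Y_j$, with exponent $\lambda^j$. Then choose $\nu_j>\nu_{j-1}$ such that, on $I^{\nu_j}$:

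* the inequalities of Lemmas 3.2 and 3.3 hold;
* $\rho\|b\|\le1$;
* the length of $u$ exceeds $j$.

Index these curves by $j$, with parameters $(p^{\nu_j},\lambda^j)$. The objects $X$, $\Gamma$ and $V_0$ are given by the same formulas for all $j$. So Assumption 3.1 holds, and Proposition 3.1 gives a contradiction. This proves the claim.

For such a weight, $u$ is a definable function of $x$. By (S2), it converges. By (21), $r/\rho$ and $R/\rho$ converge, and the limit of $r/\rho$ is positive because $R$ is low. Hence eventually $r>0$, and (23) holds. Moreover, $r/a_0=(r/R)(R/a_0)$ converges in $(0,\infty]$. For high $a$, we have $r/a\to0$ by definition.

**Case II.** Here $b=0$, the point $c(v)$ is nearest to $x$, and $\|e\|=r$. Neither $v$ nor $e$ depends on the weight. By Lemmas 3.2 and 3.3 and Proposition 3.1, the curves

$$u_\theta=\frac{(e,\sqrt2\,\theta)}{\sqrt{\|e\|^2+2\theta^2}}$$

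have bounded length for every sufficiently rapidly decreasing sequence $\theta=\theta^\nu$. It follows that $\liminf_{\theta\downarrow0}\operatorname{length}(u_\theta)=O(1)$.

Each component of $\{t:r>0\}$ with an endpoint in $\{t:r=0\}$ contributes at least $\pi/2$ to this lower limit. So $x$ has boundedly many switchings with respect to $M$. Since $x$ does not eventually lie in $M$, (S1) shows that eventually $r>0$. By lower semicontinuity of length, $e/\|e\|$ has bounded length. It converges by (S2), which gives (23). In this case $r/a\to0$ for every positive $a$.

**Verification of (17).** Let $Z\supseteq M$ be closed and definable. For $w\in\mathbb R^{m-k}$ and $r'>0$, put

$$\Phi_w(v,r')=\operatorname{dist}\big(c(v)+r'E(v)w,\ Z\big)/r'.$$

This function lies in $[0,\|w\|]$ and is $1$-Lipschitz in $w$. It is definable for rational $w$. Recall that $v$ and $v_0$ eventually belong to the same definable sets.

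Suppose first that $r/a\to\ell\in(0,\infty)$ for some $a\in\mathcal H$. By (23) and (19),

$$\operatorname{dist}(x,Z)/r=\ell^{-1}\Phi_{\ell\omega}(v,a(v))+o(1).$$

For rational $w$, the quantity $\Phi_w(v,a(v))$ converges, being a definable function of $v$. Approximating $\ell\omega$ by rational vectors proves (17).

Otherwise $r/a$ tends to $0$ or $\infty$ for every positive $a\in\mathcal H$. By cylindrical decomposition, $(v,r)$ is then eventually inside or eventually outside each definable set. So $\Phi_w(v,r)$ converges for rational $w$. Since $\operatorname{dist}(x,Z)/r=\Phi_\omega(v,r)+o(1)$, we again obtain (17).

Thus $M$ is resolved. This completes the induction and the proof of Theorem 3.1. □

The subdifferential in (4) cannot be replaced by a continuous semialgebraic monotone operator.

EXAMPLE 3.1. On $\mathbb C=\mathbb R^2$, let $T(z)=(1-i)z/|z|^{1/2}$ and $T(0)=0$. The symmetric part of $JT(1)$ is $\left(\begin{smallmatrix}1/2&1/4\\1/4&1\end{smallmatrix}\right)\succ0$, so $T$ is monotone by homogeneity and rotation invariance. A nonzero solution of $\dot z=-T(z)$ satisfies $\frac d{dt}|z|=-|z|^{1/2}$ and $\arg z=\text{const}-\log|z|$. It crosses the real axis infinitely often in finite time. □

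## 4. Regularity and Conic Constraints

COROLLARY 4.1. *For all $m$ and $D$ there is $N$ such that the following hold for every subgradient curve $x$ of a locally Lipschitz semialgebraic function $f$ on $\mathbb R^m$ of complexity at most $D$.*

(i) *The time interval is a union of at most $N$ points and open intervals, and $x$ is real analytic on each of these intervals.*

(ii) *If $\phi:\mathbb R^m\to[-1,1]$ is semialgebraic of complexity at most $D$, possibly discontinuous, then $\phi\circ x$ has total variation at most $N$.*

*Proof.* (i) Let $Z$ be semialgebraic. Outside a subset of smaller dimension, $Z$ is an analytic manifold, $f|_Z$ is analytic, and every subgradient projects onto the gradient of $f|_Z$. If the last property failed on an open part of $Z$, a continuous selection of offending subgradients would contradict Proposition 2.1.

Start with $Z=\mathbb R^m$ and repeat on the remainder. This gives a partition into boundedly many such manifolds of bounded complexity. Apply Theorem 3.1 to each. While $x$ stays in one manifold $Z$, its velocity is tangent to $Z$. So it solves the analytic equation $\dot x=-\nabla(f|_Z)(x)$.

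(ii) A sum of absolute increments of $\phi\circ x$ equals the integral over $a\in[-1,1]$ of the number of those increments that switch with respect to $\{\phi>a\}$. Theorem 3.1 bounds this number uniformly in $a$. □

In particular, suppose $x(t)\to\bar x$ with $x(t)\ne\bar x$. Then the secants $(x-\bar x)/\|x-\bar x\|$ describe a curve of finite length, and so they converge. This is the conclusion of the gradient conjecture for locally Lipschitz semialgebraic functions.

Since the bound does not involve the Lipschitz constant, constraints can be handled by exact penalization. Below, $\mathcal N$ denotes the limiting normal cone.

THEOREM 4.1. *The conclusion of Theorem 3.1 holds, with a larger $N(m,D)$, for the locally Lipschitz solutions of either of the following inclusions:*

(i) *$\dot x\in-\partial f(x)$, where $f$ is closed, proper, convex and semialgebraic of complexity at most $D$;*

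(ii) *$\dot x\in-\nabla g(x)-\mathcal N_{\mathcal C}(x)$, where $g$ is $C^1$, $\mathcal C$ is closed, and both are semialgebraic of complexity at most $D$.*

*Proof.* It suffices to consider a compact time interval.

(i) Let $\beta$ bound $\|\dot x\|$, and put $f_\beta=\inf_z\{f(z)+\beta\|\cdot-z\|\}$. This function is finite and convex. Every $\xi\in\partial f(x)$ with $\|\xi\|\le\beta$ lies in $\partial f_\beta(x)$. So $x$ is a subgradient curve of $f_\beta$.

(ii) Let $\beta>0$ bound $\|\dot x+\nabla g(x)\|$. Limiting normals of length at most $1$ are subgradients of $\operatorname{dist}(\cdot,\mathcal C)$ [15, Example 8.53]. So $x$ is a subgradient curve of $g+\beta\operatorname{dist}(\cdot,\mathcal C)$.

In both cases the complexity is bounded independently of $\beta$, and Theorem 3.1 applies. □

Part (ii) covers $\mathcal C=G^{-1}(K)$, where $G$ is polynomial and $K$ is a product of second-order and semidefinite cones. Along the corresponding projected gradient curves, the rank of each block of $G(x(t))$ changes boundedly often. No constraint qualification is required.

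## 5. Maximum Eigenvalue Problem

For every initial point, each system in (3) has a unique solution on $[0,\infty)$ [4]. The solutions need not be semialgebraic, even for nondegenerate $2\times2$ families.

EXAMPLE 5.1. For $a>1$, let

$$\bar f(x)=\lambda_{\max}\begin{pmatrix}x_1&\sqrt a\,x_2\\ \sqrt a\,x_2&-x_1\end{pmatrix}=\sqrt{x_1^2+ax_2^2}.$$

The steepest descent curve from $(1,1)$ reaches the origin in finite time along $x_2=x_1^a$. For irrational $a$, this arc is not even subanalytic at the origin. □

Let $\operatorname{mult}(x)$ denote the multiplicity of the largest eigenvalue of $A_0+\sum_ix_iA_i$.

THEOREM 5.1. *For all $m$ and $n$ there is $N$ such that the following hold for all symmetric $n\times n$ matrices $A_0,\dots,A_m$, all $\epsilon>0$ and all solutions $x$, $y$ of (3).*

(i) *The half-line $[0,\infty)$ is a union of at most $N$ points and open intervals. On each of these intervals, $x$ is analytic and $\operatorname{mult}(x(t))$ is constant.*

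(ii) *The same holds for $y$ and $\operatorname{mult}(P_\epsilon(y(t)))$.*

*In particular, both multiplicities are constant after a finite time.*

*Proof.* The functions $\bar f$, $\hat f_\epsilon$, $P_\epsilon$ and $\operatorname{mult}$ are semialgebraic jointly in their arguments, the matrix entries and $\epsilon$. Their complexities are therefore bounded in terms of $m$ and $n$. Apply Theorem 3.1 to the level sets of $\operatorname{mult}$ and $\operatorname{mult}\circ P_\epsilon$, and use Corollary 4.1(i). □

### 5.1. SEMISMOOTHNESS OF SOLUTION MAPPINGS IN THE MEAN

Strong semismoothness of $P_\epsilon$ at $y$ requires

$$P_\epsilon(y')-P_\epsilon(y)-V(y'-y)=O(\|y'-y\|^2),\qquad V\in\partial P_\epsilon(y').$$

It is obtained in [10] under nondegeneracy. Along descent curves, an averaged form holds without that condition.

THEOREM 5.2. *For all $m$ and $n$ there is $N$ with the following property, for all data in (1) and all $\epsilon>0$. Let $y$ be a nonconstant solution of the second system in (3), and let $t_0<\dots<t_l$. Put $y_j=y(t_j)$, and let $\ell_j$ be the length of the arc from $y_{j-1}$ to $y_j$. Then, for every choice of $V_j\in\partial P_\epsilon(y_j)$,*

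$$\sum_{j=1}^l\frac{\|P_\epsilon(y_j)-P_\epsilon(y_{j-1})-V_j(y_j-y_{j-1})\|}{\ell_j}\le N.\tag{24}$$

*Proof.* The gradient $\nabla\hat f_\epsilon$ is Lipschitz, so it does not vanish along a nonconstant solution. Put

$$T=-\nabla\hat f_\epsilon/\|\nabla\hat f_\epsilon\|,\qquad H(y)=P_\epsilon'(y;T(y)),$$

and extend both by zero. The directional derivative exists because $P_\epsilon$ is semialgebraic and nonexpansive. The mappings $T$ and $H$ are semialgebraic of bounded complexity and have norm at most $1$. By Corollary 4.1(ii), their total variations along $y$ are bounded in terms of $m$ and $n$.

Apply Proposition 2.1 to the components of $P_\epsilon$. At almost every point of the curve, $VT=H$ for all $V\in\partial P_\epsilon$. The set where this identity fails is semialgebraic of bounded complexity. By Theorem 3.1, the curve meets it at boundedly many times. Each index $j$ with $y_j$ in this set contributes at most $2$ to (24).

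For any other $j$, the vector in the numerator is the integral, over the $j$th arc with respect to arc length, of

$$H-H(y_j)-V_j\,(T-T(y_j)).$$

Since $\|V_j\|\le1$, the $j$th term is at most the sum of the variations of $H$ and $T$ on that arc. Summing over $j$ proves (24). □

Thus, if an arc of length $\Lambda$ is divided into pieces of equal length $\ell$, the mean residual is at most $(N/\Lambda)\,\ell^2$. The constant involves neither an eigenvalue gap nor a modulus of nondegeneracy.
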